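\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\rest}[2]{#1\!\restriction_{#2}}
\DeclareMathOperator{\Dom}{dom}
\newcommand{\N}{\mathbb{N}}
\newcommand{\XI}{\{0,1\}^{\N}}
\newcommand{\CS}{\Theta}
\newcommand{\CSb}{\overline{\Theta}}
\newcommand{\leT}{\le_{\mathrm{T}}}
\newcommand{\geT}{\ge_{\mathrm{T}}}
\newcommand{\eqT}{\equiv_{\mathrm{T}}}

\begin{document}

\begin{center}
{\Large\textbf{A Classification of Uniformly Invariant Borel Operators by Sums over Compressible Strings}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textbf{Abstract.}
Chaitin's $\Omega$ and Tadaki's sums over compressible strings are canonical: any two versions of one of them determine each other with a constant loss of precision. We ask which other reals are canonical, in the relativized setting of the uniform Martin conjecture. Let $F$ be a Borel map from oracles to $[0,1]$ such that each Turing equivalence between $X$ and $Y$ uniformly yields reductions between $F(X)$ and $F(Y)$, relative to $X$, with constant loss. We prove that, on a cone of oracles, either $F(X)$ is computable from $X$, or $F(X)$ is equivalent relative to $X$, with a loss of $O(\log n)$ bits, to
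\[
  \CS_h^X=\sum_{H^X(s)<h(\abs{s})}2^{-\abs{s}}
\]
for one fixed function $h$ whose slope lies between a positive constant and $1$. Every such $h$ occurs, and $h$ is unique up to $O(\log n)$. Hence, on a cone, $F(X)$ is computable from the jump $X'$, and it is partially random relative to $X$ unless it is computable from $X$. For computable $h$ we also show that $\CS_h^X$ alone is Turing equivalent to $X'$ for all $X$ if and only if $n-h(n)$ is unbounded.
\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: algorithmic information theory, Chaitin $\Omega$ number, partial randomness, Solovay reducibility, uniform Martin conjecture, Turing jump
\end{quotation}

\section{Introduction}

Algorithmic information theory measures the information in a finite binary string $s$ by its program-size complexity $H(s)$. Its best known object is the halting probability $\Omega$ of Chaitin \cite{C75}, a random real whose first $n$ bits decide which programs of length at most $n$ halt. The value of $\Omega$ depends on a choice of machine. However, any two values are Solovay equivalent, so that $n+O(1)$ bits of precision for one give $n$ bits of precision for the other \cite{CHKW01,KS01}. In this sense $\Omega$ is canonical.

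Tadaki \cite{T10} obtained a random real from the compressible strings instead of the halting programs. He studied the sums
\[
  \CS=\sum_{H(s)<\abs{s}}2^{-\abs{s}},\qquad
  \CSb(T)=\sum_{H(s)<T\abs{s}}2^{-\abs{s}},
\]
and proved that $\CS$ is random and that $\CSb(T)$ has compression rate $T$ for computable $T\in(0,1)$. These reals have the same randomness properties as the generalized halting probabilities of \cite{T02,T09,CHS11}, although they are defined quite differently. This suggests that there is little freedom in defining a canonical real. Is there a noncomputable one of compression rate $0$? Is there one which the halting problem cannot compute?

Recursion theory has a standard way of making such questions precise. A canonical definition should relativize to any oracle $X$, and equivalent oracles should give equivalent results in a uniform manner. One then classifies such definitions on a cone, that is, for all sufficiently powerful $X$. For Turing equivalence this is the uniform Martin conjecture, proved by Steel \cite{S82} and Slaman and Steel \cite{SS88} after work of Lachlan \cite{L75}. The nonconstant cases form a well-ordered hierarchy which begins with $X,X',X'',\dotsc$. For many-one equivalence, Kihara and Montalb\'an \cite{KM18} obtained the Wadge hierarchy. Neither equivalence preserves compression rates.

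In this paper we carry out the classification for Solovay equivalence, up to a logarithmic loss of precision. The hypothesis is that $F\colon\XI\to[0,1]$ is Borel and uniformly invariant (Definition~\ref{ui}). We do not assume that $F$ comes from a machine or that $F(X)$ can be approximated from $X$. We prove that either $F(X)$ is computable from $X$ on a cone, or there is a threshold function $h$ such that, on a cone, $F(X)$ and
\[
  \CS_h^X=\sum_{H^X(s)<h(\abs{s})}2^{-\abs{s}}
\]
determine each other relative to $X$ with a loss of $O(\log n)$ bits (Theorem~\ref{main}). The function $h$ has slope at most $1$ and bounded away from $0$, and every such function occurs. So in this setting both questions have a negative answer. The transfinite hierarchy disappears, and what remains is Tadaki's construction with a general threshold.

The reductions in this classification may consult $X$. For the relativized $\Omega$ this cannot be avoided, since Downey, Hirschfeldt, Miller, and Nies \cite{DHMN05} showed that $X\mapsto\Omega^X$ does not even preserve Turing equivalence. Our second result is that this failure disappears as soon as the threshold is lowered. If $h$ is computable and $n-h(n)$ is unbounded, however slowly it grows, then $\CS_h^X\eqT X'$ for every $X$ (Theorem~\ref{jump}).

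Some of our tools are borrowed. The use of games in which the two players jointly build an oracle follows \cite{S82,KM18}. Day, Downey, and Westrick \cite{DDW22} analyzed real-valued functions through approximate yes-no questions and the number of mind changes needed to answer them. The factorization of a Turing equivalence in Lemma~\ref{cost} is a quantitative form of an argument of Bard \cite{B20}.

Section~\ref{prelim} contains the definitions and some elementary lemmas. Section~\ref{gen} introduces $\CS_h$. The classification is proved in Section~\ref{class}, and Section~\ref{degree} treats the Turing degree of $\CS_h^X$.

\section{Preliminaries}\label{prelim}

An \emph{oracle} is an element of $\XI$. We write $X\oplus Y$ for the interleaving of $X$ and $Y$, $X'$ for the jump of $X$, and $\Phi_i$ for the $i$th Turing functional. A statement holds \emph{on a cone} if there is an oracle $Q$ such that it holds for all $X\geT Q$. The phrase ``$X$ computes $u$ from $v$'' refers to a single partial $X$-recursive function which works in all instances under discussion.

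For a real $\alpha$, the string $\rest{\alpha}{n}$ consists of the first $n$ binary digits of $\alpha-\lfloor\alpha\rfloor$. An \emph{$n$-approximation} of $\alpha$ is a rational $q$ with $\abs{q-\alpha}\le2^{-n}$. A real is \emph{$X$-left-computable} if it is the limit of a nondecreasing $X$-computable sequence of rationals. We put $\ell(n)=\lceil\log_2(n+2)\rceil$ and note that $\ell(n+C\ell(n))\le\ell(n)+\ell(C)$ for all $n,C\in\N$. Constants hidden in $O(\cdot)$ may depend on the oracle.

\subsection{Algorithmic Information Theory}

We consider oracle machines whose domain is prefix-free for every oracle. For such a machine $M$, let $H_M^X(s)$ be the least length of a $p$ with $M^X(p)=s$. We fix any \emph{optimal} machine $U$ and write $H^X=H_U^X$. Optimality means that for each $M$ there is $d$ with $H^X(s)\le H_M^X(s)+d$ for all $X$ and $s$. Numbers and finite sets are identified with strings.

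We use the following standard facts \cite{DH10}. Partial $X$-recursive functions increase $H^X$ by at most a constant. The complexity of a pair is at most the sum of the two complexities plus a constant. We have $H^X(s)\le\abs{s}+O(\ell(\abs{s}))$ and $X\oplus\Dom U^X\eqT X'$. Finally, if $W$ is an $X$-r.e.\ set of pairs $(k,s)$ with $\sum_{(k,s)\in W}2^{-k}<\infty$, then $H^X(s)\le k+O(1)$ for $(k,s)\in W$ (the Kraft--Chaitin theorem).

A real $\alpha$ is \emph{weakly Chaitin $T$-random relative to $X$} if $H^X(\rest{\alpha}{n})\ge Tn-O(1)$. For $T=1$ we call it \emph{random relative to $X$}.

Let $D^X(k)=\{p\in\Dom U^X\mid\abs{p}\le k\}$. This set has at most $2^k$ elements, and $X$ computes it from $k$ and its cardinality. From $D^X(k)$, the oracle $X$ computes a string of complexity greater than $k$. Therefore
\begin{equation}\label{HD}
  k-O(1)\le H^X(D^X(k))\le k+O(\ell(k)).
\end{equation}

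A \emph{counter} is a bounded nondecreasing sequence of natural numbers, and its \emph{value} is its limit. For example, $\#D^X(k)$ is the value of an $X$-computable counter, uniformly in $k$.

\begin{lemma}\label{counter}
Let $a_0,a_1,\dotsc$ be the values of uniformly $X$-computable counters. Suppose that $a_n\le2^{k(n)}$, where $k(n)=O(n)$. Then, for some $c$, $X$ computes $a_n$ from $n$ and $D^X(k(n)+c\ell(n))$.
\end{lemma}

\begin{proof}
The stage at which the $n$th counter reaches its value is computed by $X$ from $n$ and $a_n$. Its complexity is thus at most $k(n)+c\ell(n)$ for a suitable $c$. Run the programs in $D^X(k(n)+c\ell(n))$, and read the counter at the stage given by the largest output.\qed
\end{proof}

\subsection{Reducibility between Reals}

A \emph{reduction of $\beta$ to $\alpha$ with redundancy $g(n)$} is a partial function which, given $n\in\N$ and any $(n+g(n))$-approximation of $\alpha$, returns an $n$-approximation of $\beta$. We write $\beta\le_S^X\alpha$ if there is a partial $X$-recursive reduction with constant redundancy. We write $\beta\le_{\log}^X\alpha$ if there is one with redundancy $c\ell(n)$ for some $c$. Both relations are transitive, and constant redundancies add under composition. The induced equivalences are $\equiv_S^X$ and $\equiv_{\log}^X$.

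The relation $\le_S^X$ is the Lipschitz form of Solovay reducibility (see \cite{KMS25}), and it makes sense for all reals. We need only the following link with the usual form.

\begin{lemma}\label{solovay}
If $\beta$ and $\gamma=2^c\alpha-\beta$ are $X$-left-computable, then $\beta\le_S^X\alpha$ with redundancy $c+2$, uniformly in $c$ and the sequences approximating $\beta$ and $\gamma$.
\end{lemma}

\begin{proof}
Let the sequences be $\beta_t$ and $\gamma_t$. Given an $(n+c+2)$-approximation $q$ of $\alpha$, find $t$ with $\beta_t+\gamma_t>2^cq-2^{-n-1}$. Then $0\le\beta-\beta_t\le2^c\alpha-\beta_t-\gamma_t<2^{-n}$.\qed
\end{proof}

The next notion abstracts the two-way relation between $\Omega$ and the halting problem.

\begin{definition}[profile]
Let $f\colon\N\to\N$ be $X$-computable with $f(n)=O(n)$. A real $\alpha$ has \emph{profile $f$ relative to $X$} if, for some $c\in\N$,
\begin{itemize}
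\item[\rm(P1)] $X$ computes $D^X(f(n))$ from $n$ and any $(n+c\ell(n))$-approximation of $\alpha$;
\item[\rm(P2)] $X$ computes an $(n-c\ell(n))$-approximation of $\alpha$ from $n$ and $D^X(f(n)+c\ell(n))$.\qed
\end{itemize}
\end{definition}

\begin{lemma}\label{profile}
If $\alpha$ has profile $f$ relative to $X$, then $H^X(\rest{\alpha}{n})=f(n)+O(\ell(n))$. If $f$ is also unbounded, then $X\oplus\alpha\eqT X'$.
\end{lemma}

\begin{proof}
By (P1), $X$ computes $D^X(f(n))$ from $\rest{\alpha}{n}$ and $O(\ell(n))$ further bits. By (P2), it computes $\rest{\alpha}{n}$ from $D^X(f(n)+c\ell(n))$ and $O(\ell(n))$ further bits. Now apply \eqref{HD}. For unbounded $f$, the two conditions give $X\oplus\alpha\eqT X\oplus\Dom U^X$.\qed
\end{proof}

\subsection{Uniform Invariance}

\begin{definition}[uniform invariance]\label{ui}
A map $F\colon\XI\to[0,1]$ is \emph{uniformly invariant} if there is an oracle $P$ with the following property. For each pair $(i,j)$ there is a pair $(c,e)$ such that, whenever
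\[
  X,Y\geT P,\qquad \Phi_i^X=Y,\qquad \Phi_j^Y=X,
\]
the $e$th program with oracle $P\oplus X$ is a reduction of $F(Y)$ to $F(X)$ with redundancy $c$.\qed
\end{definition}

The pair $(c,e)$ need not be computable from $(i,j)$. The basic example is the halting probability $\Omega^X$ of a universal machine which simulates every other machine after a fixed prefix. If $Y=\Phi_i^X$, then the programs beginning with a suitable prefix, of length $c$ say, contribute exactly $2^{-c}\Omega^Y$ to $\Omega^X$. So Lemma~\ref{solovay} applies.

\section{Generalization of $\CS$ to $\CS_h$}\label{gen}

\begin{definition}
A \emph{gauge} is a function $h\colon\N\to\N$ such that $h(0)=0$ and, for some $b\ge1$ and all $n$,
\[
  h(n+1)-h(n)\in\{0,1\},\qquad h(n+b)>h(n).
\]
For a gauge $h$ and an oracle $X$, let $S_h^X=\{s\mid H^X(s)<h(\abs{s})\}$ and
\[
  \CS_h^X=\sum_{s\in S_h^X}2^{-\abs{s}}.
\]
\end{definition}

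We identify a gauge with the oracle formed by its increments. The gauge $h(n)=n$ gives the relativization $\CS^X$ of $\CS$. For $0<T\le1$, the gauge $\lceil Tn\rceil$ gives the relativization $\CSb^X(T)$ of $\CSb(T)$. Every gauge satisfies
\begin{equation}\label{slope}
  \lfloor k/b\rfloor\le h(n+k)-h(n)\le k,
\end{equation}
and hence
\begin{equation}\label{kraft}
  \CS_h^X\le\sum_{s\in S_h^X}2^{-h(\abs{s})}\le\sum_s2^{-H^X(s)-1}\le\frac12.
\end{equation}
(In particular, no halting probability above $1/2$ is a value of $\CS$. This answers the question at the end of Section~3 of \cite{T10}, as it is stated there, in the negative.)

The set $S_h^X$ contains $0^n$ for all large $n$, and by counting it omits a string of every length. Let $s_1,s_2,\dotsc$ enumerate it without repetition, uniformly in $h\oplus X$, and let $\theta_t=\sum_{i\le t}2^{-\abs{s_i}}$.

\begin{theorem}\label{theta}
Let $h$ be a gauge.
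\begin{enumerate}
\item[\rm(i)] The map $X\mapsto\CS_h^{h\oplus X}$ is Borel and uniformly invariant, and $\CS_h^{h\oplus X}\equiv_S^X\CS_h^X$ for $X\geT h$. If $h$ is computable, then $X\mapsto\CS_h^X$ is also Borel and uniformly invariant.
\item[\rm(ii)] For every $X\geT h$, the real $\CS_h^X$ has profile $h$ relative to $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both maps are lower semicontinuous and hence Borel. By Lemma~\ref{solovay}, the other assertions follow from this claim: if $\Phi_i^X=Y$ and $\Phi_j^X=h$, then $2^c\CS_h^X-\CS_h^Y$ is $X$-left-computable, where $c$ and the approximating program depend only on $i$, $j$, and $h$.

Let $u_1,u_2,\dotsc$ be the enumeration of $S_h^Y$. For any $c\in\N$, carry out the following recursion with oracle $X$, starting from $t_0=0$. Let $v_k$ be the first string of length $\abs{u_k}+c$ outside $\{s_1,\dotsc,s_{t_{k-1}}\}$. Then search for $t_k$ with $s_{t_k}=v_k$.

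Consider the machine which reads a self-delimiting code of $c$ followed by a $U^Y$-program for some $u_k$, and outputs $v_k$ if the recursion gets that far. It shows that
\[
  H^X(v_k)\le H^Y(u_k)+2\ell(c)+d
\]
whenever $v_k$ is defined, where $d$ depends only on $i$ and $j$. Fix $c$ with $\lfloor c/b\rfloor\ge2\ell(c)+d$. By \eqref{slope}, $H^X(v_k)<h(\abs{v_k})$, so the search for $t_k$ succeeds. By induction all $t_k$ are defined, and they form an increasing $X$-computable sequence. The claim follows from
\[
  \CS_h^X-2^{-c}\CS_h^Y=\sum_{t\notin\{t_1,t_2,\dotsc\}}2^{-\abs{s_t}}.
\]

(ii) For (P1) we adapt the argument of \cite{T10}. Let $m=n+C\ell(n)$, with $C$ to be chosen. Given an $(m+2)$-approximation $q$ of $\CS_h^X$, find $t$ with $\theta_t>q-2^{-m-1}$. Then $\CS_h^X-\theta_t<2^{-m}$, so all members of $S_h^X$ of length $m$ are among $s_1,\dotsc,s_t$. Thus, for every $t'\ge t$, the first string of length $m$ outside $\{s_1,\dotsc,s_{t'}\}$ has complexity at least $h(m)$. Hence
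\[
  H^X(t')\ge h(m)-O(\ell(m))\ge h(n)+\lfloor C\ell(n)/b\rfloor-O(\ell(n)+\ell(C)),
\]
with hidden constants independent of $C$. The running time of a program in $D^X(h(n))$ has complexity at most $h(n)+O(1)$. For large $C$, all these running times are therefore less than $t$, and we obtain $D^X(h(n))$.

For (P2), let $a_n$ be the number of $t\ge1$ with $\lfloor2^n\theta_t\rfloor>\lfloor2^n\theta_{t-1}\rfloor$. A string of length at most $n$ does not change the fractional part of $2^n\theta_t$. So \eqref{slope} and \eqref{kraft} give
\begin{equation}\label{changes}
  a_n\le\sum_t\min\{1,2^{n-\abs{s_t}}\}\le\sum_t2^{h(n)-h(\abs{s_t})}\le2^{h(n)}.
\end{equation}
Knowing $a_n$, we wait until all these changes have occurred. The current $\theta_t$ is then an $n$-approximation of $\CS_h^X$. Now apply Lemma~\ref{counter}.\qed
\end{proof}

Reals whose profiles are gauges can be compared through their profiles.

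\begin{theorem}\label{compare}
Let $\alpha$ and $\beta$ have profiles $g$ and $h$ relative to $X$, where $g$ and $h$ are gauges.
\begin{enumerate}
\item[\rm(i)] $\alpha\le_{\log}^X\beta$ if and only if $g(n)\le h(n)+O(\ell(n))$.
\item[\rm(ii)] If $(h(n)-g(n))/\ell(n)\to\infty$, then $\alpha\le_S^X\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $c$ be a constant which serves for both profiles. Apply (P2) for $\alpha$ at $n+C\ell(n)$ with $C$ large, and use \eqref{slope}. We find $c_1$ such that $X$ computes an $n$-approximation of $\alpha$ from $n$ and $D^X(g(n)+c_1\ell(n))$. By (P1), this set is obtained from any $(m+c\ell(m))$-approximation of $\beta$, provided that $h(m)\ge g(n)+c_1\ell(n)$.

If $g(n)\le h(n)+O(\ell(n))$, we can take $m=n+O(\ell(n))$ by \eqref{slope}. Under the hypothesis of (ii) we can take $m=n-c\ell(n)$ for all large $n$, and treat the remaining $n$ by a table. Finally, $\alpha\le_{\log}^X\beta$ implies $H^X(\rest{\alpha}{n})\le H^X(\rest{\beta}{n})+O(\ell(n))$. So the other direction of (i) follows from Lemma~\ref{profile}.\qed
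\end{proof}

\section{Classification Theorem by $\CS_h$}\label{class}

This section is devoted to the following theorem.

\begin{theorem}[classification theorem]\label{main}
Let $F\colon\XI\to[0,1]$ be Borel and uniformly invariant. Then exactly one of the following holds.
\begin{enumerate}
\item[\rm(i)] On a cone, $F(X)$ is computable from $X$.
\item[\rm(ii)] There is a gauge $h$ such that, on a cone, $F(X)$ has profile $h$ relative to $X$ and $F(X)\equiv_{\log}^X\CS_h^X$.\qed
\end{enumerate}
\end{theorem}

In case (ii) we call $h$ a \emph{gauge of $F$}. By Theorem~\ref{theta}, every gauge is a gauge of some $F$. If $F$ and $G$ have gauges $g$ and $h$, then by Theorem~\ref{compare} we have $F(X)\le_{\log}^XG(X)$ on a cone exactly when $g(n)\le h(n)+O(\ell(n))$. So the maps of case (ii), modulo logarithmic equivalence on a cone, are order-isomorphic to the gauges modulo $O(\log n)$.

Note that $\liminf h(n)/n>0$ for every gauge. Lemma~\ref{profile} and Theorem~\ref{compare}~(ii) give the following consequences.

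\begin{corollary}\label{cor}
Let $F$ be as in case {\rm(ii)}, with gauge $h$. The following hold on a cone.
\begin{enumerate}
\item[\rm(i)] $H^X(\rest{F(X)}{n})=h(n)+O(\ell(n))$ and $X\oplus F(X)\eqT X'$.
\item[\rm(ii)] For rational $T$ with $0<T<\liminf h(n)/n$, the real $F(X)$ is weakly Chaitin $T$-random relative to $X$, and $\CSb^X(T)\le_S^XF(X)$.
\item[\rm(iii)] For rational $T$ with $\limsup h(n)/n<T\le1$, we have $F(X)\le_S^X\CSb^X(T)$.\qed
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{main} runs as follows. We locate a value of $F$ by a sequence of yes-no questions, and use a game to measure how many mind changes each question requires. If few suffice, then short halting programs determine $F(X)$. If many are required, then the parity of a large counter can be coded into $F(Y)$ for some $Y\eqT X$. By invariance, $2^j$ such codes can be read from $F(X)$ at the cost of only $O(j)$ further bits. The resulting upper and lower bounds match.

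Fix $F$, and fix $P$ as in Definition~\ref{ui}. Invariance is used only through the next lemma.

\begin{lemma}\label{cost}
There is an integer $b\ge1$, depending only on $F$, with the following property. Let $X\geT P$, and let $(Y_w)$ be a family of oracles indexed by a set of binary strings. Suppose that $Y_w$ is computable uniformly from $w$ and $X$, and that $X$ is computable uniformly from $w$ and $Y_w$. Then $F(X)$ and $F(Y_w)$ reduce to each other with redundancy $b\abs{w}+O(1)$, by reductions which are partial $X$-recursive uniformly in $w$.
\end{lemma}

\begin{proof}
Prefixing a given bit to an oracle, and removing it again, are Turing equivalences given by four fixed pairs of indices. Let $c_1\ge1$ bound the corresponding redundancies. Put $\overline{w}=1^{\abs{w}}0w$. By hypothesis, one pair of indices gives the equivalence of $\overline{w}X$ and $\overline{w}Y_w$ for all $w$ in the family. Let $c_2$ bound the redundancies for this pair and its reverse.

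Pass from $X$ to $\overline{w}X$ one bit at a time, then to $\overline{w}Y_w$, and then to $Y_w$ one bit at a time. Each oracle $Z$ in this chain satisfies $Z\geT P$, and $P\oplus Z$ is uniformly $X$-computable. Composing the reductions in either direction gives redundancy $(4\abs{w}+2)c_1+c_2$. Take $b=4c_1$.\qed
\end{proof}

\subsubsection*{The questions.}
Let $\lVert x\rVert$ be the distance from $x$ to the nearest integer. Write each $r\in\N$ as $r=8m_r+u_r$ with $0\le u_r<8$, and put
\begin{align*}
  E_r^0&=\{x\in[0,1]\mid\lVert2^{m_r-1}x-u_r/8\rVert\le1/16\},\\
  E_r^1&=\{x\in[0,1]\mid\lVert2^{m_r-1}x-u_r/8\rVert\ge3/16\}.
\end{align*}
These sets are finite unions of closed intervals with rational endpoints. They have two properties.
\begin{itemize}
\item[(E1)] If $x\in E_r^0$ and $y\in E_r^1$, then $\abs{x-y}\ge2^{-m_r-2}$.
\item[(E2)] If $x,y\in[0,1]$ and $\abs{x-y}>2^{-n}$, then $x\in E_r^0$ and $y\in E_r^1$ for some $r<8n$.
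\end{itemize}
The first is immediate. For the second, choose $m<n$ with $2^{-m-1}<\abs{x-y}\le2^{-m}$, and then $u<8$ with $x\in E_{8m+u}^0$. Since $\lVert2^{m-1}(x-y)\rVert>1/4$, we have $y\in E_{8m+u}^1$.

\subsubsection*{The games.}
We define continuous maps $G_r\colon\XI\to\XI$ by recursion, with $G_0$ the identity. Given $G_r$ and $N\ge1$, the game $\Gamma(r,N)$ is played as follows. In round $t$, player I plays a bit $A(t)$ and may in addition \emph{announce} a bit. Then player II plays a bit $B(t)$. Player I may make at most $N$ announcements in the whole play. Player I wins if there is at least one announcement and the last announced bit $v$ satisfies
\[
  F(G_r(A\oplus B))\notin E_r^v.
\]
The winning condition is Borel. So one of the players has a winning strategy, by Martin's theorem \cite{M75}.

Lemma~\ref{finite} below shows that player I wins $\Gamma(r,N)$ for some $N$. Let $N_r$ be the least such $N$, and let $\tau_r$ be a winning strategy for player I in $\Gamma(r,N_r)$. Let $A_r(B)$ be the sequence $A$ which $\tau_r$ plays against $B$, and put
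\[
  G_{r+1}(B)=G_r(A_r(B)\oplus B).
\]
With $\rho(A\oplus B)=B$, induction gives
\begin{equation}\label{inverse}
  \rho^r(G_r(Z))=Z\quad\text{for every oracle }Z.
\end{equation}

\subsubsection*{Coding a counter.}
Suppose that $\sigma$ is a winning strategy for player II in $\Gamma(r,N)$, and that $X$ computes $\sigma,\tau_0,\dotsc,\tau_{r-1}$. Take an $X$-computable counter with value $a\le N-1$. Let player I play $A=X$, announcing the parity of the counter in round $0$ and whenever the counter changes. This takes at most $N$ announcements. Let $B$ be the reply of $\sigma$. We call $Y=G_r(X\oplus B)$ the \emph{code} of the counter.

Since $\sigma$ wins, $F(Y)\in E_r^{a\bmod2}$. By (E1), any $(m_r+5)$-approximation of $F(Y)$ thus reveals the parity of $a$. The oracle $Y$ is $X$-computable, uniformly in the counter and the strategies. By \eqref{inverse}, $X$ is computable from $r$ and $Y$ alone.

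\begin{lemma}\label{finite}
If $G_r$ is defined, then player {\rm I} wins $\Gamma(r,N)$ for some $N$.
\end{lemma}

\begin{proof}
Otherwise player II wins for every $N$. Let $X$ compute $P$, the strategies $\tau_0,\dotsc,\tau_{r-1}$, and a sequence of winning strategies for player II in these games. Put $a_k=\#D^X(k)$. For $t\le k$, use the game $\Gamma(r,2^k+1)$ to code a counter with value $\lfloor a_k/2^t\rfloor$. The parities of these values are the binary digits of $a_k$.

Index the codes by strings of length $O(\ell(k))$ which describe $(k,t)$. Since $r$ is fixed, Lemma~\ref{cost} shows that $X$ computes all the digits of $a_k$ from $k$ and a single initial segment of $F(X)$ of length $O(\ell(k))$. Thus $H^X(D^X(k))=O(\ell(k))$, contrary to \eqref{HD}.\qed
\end{proof}

The recursion therefore defines $G_r$, $N_r$, and $\tau_r$ for all $r$. Whenever $N_r\ge2$, choose a winning strategy $\sigma_r$ for player II in $\Gamma(r,N_r-1)$. Let $Q$ be an oracle which computes $P$ and the sequences $(N_r)$, $(\tau_r)$, and $(\sigma_r)$.

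\begin{lemma}\label{upper}
Let $X\geT Q$. There are uniformly $X$-computable counters with values $a_n$, where $8n\le a_n\le\sum_{r<8n}N_r$, such that $X$ computes an $(n-O(\ell(n)))$-approximation of $F(X)$ from $n$ and $a_n$.
\end{lemma}

\begin{proof}
Let $Y_n=G_{8n}(X)$. Put $B_{8n}=X$, and $B_r=A_r(B_{r+1})\oplus B_{r+1}$ for $r<8n$. Then $G_r(B_r)=Y_n$ for all $r\le8n$. For each $r<8n$, the play of $\tau_r$ against $B_{r+1}$ is $X$-computable, uniformly in $n$ and $r$. Since $\tau_r$ wins, its last announcement $v_r$ satisfies $F(Y_n)\notin E_r^{v_r}$. Let $a_n$ be the total number of announcements in these $8n$ plays.

Given $a_n$, run the plays until all announcements have appeared. This yields the bits $v_r$. Search for a rational $q\in[0,1]$ outside $\bigcup_{r<8n}E_r^{v_r}$. One exists, because this union is closed and omits $F(Y_n)$. By (E2), $\abs{q-F(Y_n)}\le2^{-n}$. Finally, by \eqref{inverse}, Lemma~\ref{cost} applies to the family $(Y_n)$, indexed by the binary expansions of the numbers $n$. It converts $q$ into the required approximation.\qed
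\end{proof}

For $N_r\ge3$ let $k_r=\lfloor\log_2(N_r-2)\rfloor$. With $b$ from Lemma~\ref{cost}, define
\begin{equation}\label{deff}
  f(n)=\max\Bigl(\{\lfloor n/b\rfloor\}\cup\bigl\{k_r+\lfloor(n-m_r)/b\rfloor\bigm|r<8n,\ N_r\ge3\bigr\}\Bigr).
\end{equation}
The function $f$ is $Q$-computable and nondecreasing, with $f(0)=0$ and $f(n+b)>f(n)$.

\begin{lemma}\label{lower}
Suppose that $N_{r_0}\ge2$ for some $r_0$. Then $f(n)=O(n)$, and $F(X)$ satisfies {\rm(P1)} for $f$ whenever $X\geT Q$.
\end{lemma}

\begin{proof}
Fix $X\geT Q$. If $N_r\ge3$, then $\sigma_r$ codes every counter with value at most $2^{k_r}$.

We also need a code for counters with value at most $1$ which works even when $N_{r_0}=2$. Let $B_*$ be the reply of $\sigma_{r_0}$ when player I plays $X$ and never announces, and put $y=F(G_{r_0}(X\oplus B_*))$. By (E1), there is a bit $v$ such that $y$ has distance at least $2^{-m_{r_0}-3}$ from $E_{r_0}^v$. We build this bit into our programs. Given a counter with value $a\le1$, let player I play $X$ and announce $v$ once, if and when the counter reaches $1$. Let $B$ be the reply of $\sigma_{r_0}$, and take $Y=G_{r_0}(X\oplus B)$ as the code. Then $F(Y)=y$ if $a=0$, and $F(Y)\in E_{r_0}^v$ if $a=1$. So any $(m_{r_0}+5)$-approximation of $F(Y)$ reveals $a$.

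Given $n$, take the first term which attains the maximum in \eqref{deff}. If it is $\lfloor n/b\rfloor$, put $r=r_0$, $k=0$, and $j=\lfloor n/b\rfloor$. Otherwise let $r$ be its index, and put $k=k_r$ and $j=\lfloor(n-m_r)/b\rfloor$. In both cases
\[
  f(n)=k+j,\qquad m_r+bj\le n+O(1),
\]
and $\sigma_r$ codes every counter with value at most $2^k$.

Let $a=\#D^X(f(n))\le2^{k+j}$. For $0\le i<2^j$ put
\[
  a^{(i)}=\min\bigl\{2^k,\max\{0,a-i2^k\}\bigr\},
\]
so that $a=\sum_ia^{(i)}$. For $t\le k$, the number $\lfloor a^{(i)}/2^t\rfloor$ is the value of a uniformly $X$-computable counter, and its parity is a binary digit of $a^{(i)}$. Let $Y_w$ be the code of this counter. Here the index $w$ consists of a self-delimiting description of $(n,r,t)$ followed by $i$ written in $j$ bits. Thus $\abs{w}\le j+O(\ell(n)+\ell(f(n)))$.

Apply Lemma~\ref{cost} to the family of all these codes, for all $n$. It shows that a single approximation of $F(X)$ with precision
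\[
  m_r+5+b\max_w\abs{w}+O(1)\le n+O(\ell(n)+\ell(f(n)))
\]
reveals all the digits of all the $a^{(i)}$, where the maximum is over the indices belonging to $n$. So it yields $a$, and hence $D^X(f(n))$. Taking the approximation from an initial segment of $F(X)$ and using \eqref{HD}, we get $f(n)\le n+O(\ell(n)+\ell(f(n)))$. Therefore $f(n)=O(n)$. The precision above is then $n+O(\ell(n))$, which is (P1).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{main}]
If $N_r=1$ for all $r$, then $a_n=8n$ in Lemma~\ref{upper}. So $F(X)$ is computable from $X$ for all $X\geT Q$.

Otherwise let $X\geT Q$. Lemma~\ref{lower} gives (P1) for $f$. By \eqref{deff} we have $N_r\le2^{f(n)+2}$ for $r<8n$, so Lemmas~\ref{upper} and~\ref{counter} give (P2). Thus $F(X)$ has profile $f$ relative to $X$.

It remains to replace $f$ by a gauge. For $m\le n$ we have $H^Q(\rest{F(Q)}{n})\le H^Q(\rest{F(Q)}{m})+n-m+O(\ell(n))$. By Lemma~\ref{profile}, it follows that $f(n)\le f(m)+n-m+O(\ell(n))$. Hence
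\[
  h(n)=\min_{m\le n}\,(f(m)+n-m)
\]
satisfies $f(n)-O(\ell(n))\le h(n)\le f(n)$. Moreover $h(0)=0$ and $h(n+1)=\min\{h(n)+1,f(n+1)\}$, so the increments of $h$ are $0$ or $1$. If $h(n+b)=h(n)$, then this recursion gives $h(n+b)=f(n+b)>f(n)\ge h(n)$, which is absurd. Thus $h$ is a $Q$-computable gauge.

For every $X\geT Q$, the real $F(X)$ has profile $h$ relative to $X$. Theorems~\ref{theta} and~\ref{compare} now give $F(X)\equiv_{\log}^X\CS_h^X$. The two cases exclude each other by Lemma~\ref{profile}, since any two cones intersect.\qed
\end{proof}

\begin{remark}
The error term in Corollary~\ref{cor}~(i) cannot be reduced to $o(\log n)$. Suppose that $H^X(\rest{\CS^X}{n})=g(n)+o(\log n)$ on a cone for a fixed $g\colon\N\to\N$, and take $X\geT g$ in this cone. The real $\CS^X$ is random relative to $X$ (see Theorem~\ref{jump}). So $\sum_n2^{n-H^X(\rest{\CS^X}{n})}<\infty$ by the ample excess lemma of Miller and Yu \cite{MY08}. Hence $g(n)\ge n+\frac12\log_2n$ for infinitely many $n$, and $X$ computes a sequence of such numbers $n_k\ge2^k$. But $H^X(\rest{\CS^X}{n_k})\le n_k+O(\ell(k))$, a contradiction.
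\end{remark}

\begin{remark}
The theorem fails if Definition~\ref{ui} is relaxed to allow redundancy $O(n)$. Let $J(X)=\{2^e(2x+1)\mid x\in W_e^{X'}\}$, where $W_e^{X'}$ is the $e$th set r.e.\ in $X'$, and let $F(X)=\sum_{x\in J(X)}4^{-x}$. If $Y=\Phi_i^X$, then $J(Y)=W_e^{X'}$ for an $e$ depending only on $i$. So $F$ is invariant in the relaxed sense, while $F(X)\eqT X''$. We do not know whether the uniformity in Definition~\ref{ui} can be dropped.
\end{remark}

\section{The Turing Degree of $\CS_h^X$}\label{degree}

So far the oracle has been available to every reduction. We now determine when it can be recovered from the real alone. Recall that $X$ is \emph{$K$-trivial} if its first $n$ bits have unrelativized complexity at most $H(n)+O(1)$. There are only countably many such oracles \cite{DH10}.

\begin{theorem}\label{jump}
Let $h$ be a computable gauge.
\begin{enumerate}
\item[\rm(i)] If $n-h(n)$ is unbounded, then $\CS_h^X\eqT X'$ for every oracle $X$. In particular, $\CSb^X(T)\eqT X'$ for every computable $T\in(0,1)$.
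\item[\rm(ii)] If $n-h(n)$ is bounded, then $\CS_h^X$ is random relative to $X$, and it computes $X$ only if $X$ is $K$-trivial.\qed
\end{enumerate}
\end{theorem}

We first prove a lemma. Its starting point is that a tight complexity bound makes the next few bits unpredictable. This observation is used in \cite{CHS11} to exclude long runs of zeros, and in \cite{KHMS11} for strings of maximal complexity.

\begin{lemma}\label{recover}
Let $h$ be a gauge, and let $n_0<n_1<\dotsb$ be a computable sequence. Suppose that $H^X(\rest{\alpha}{n})\ge h(n)-O(1)$ for all $n$, and that $H^X(\rest{\alpha}{n_e})\le h(n_e)+O(1)$ for all $e$. Then $X\leT\alpha$.
\end{lemma}

\begin{proof}
A \emph{list of order $L$} is a family $(x_z)_{z\in\{0,1\}^L}$ of distinct strings of a common length. Number all lists of all orders effectively. Define a partial $X$-recursive function $\Psi$ by $\Psi(s)=sz$ if $\abs{s}=n_e$ and the entry $x_z$ of the $e$th list is a prefix of $X$.

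Let the $e$th list have order $L$, and let $z$ consist of the $L$ bits of $\alpha$ which follow $\rest{\alpha}{n_e}$. Say that $\alpha$ \emph{selects} the entry $x_z$ from this list. If $x_z$ is a prefix of $X$, then $\Psi(\rest{\alpha}{n_e})=\rest{\alpha}{n_e+L}$, and so
\[
  h(n_e)+\lfloor L/b\rfloor-O(1)\le H^X(\rest{\alpha}{n_e+L})\le h(n_e)+O(1).
\]
The hidden constants are independent of $e$ and $L$. Fix $L$ so large that these inequalities cannot hold.

The set $R$ of strings selected from lists of order $L$ is r.e.\ in $\alpha$ and contains no prefix of $X$. At each length, fewer than $2^L$ strings lie outside $R$, since otherwise they would supply a list of order $L$. Thus the oracles with no prefix in $R$ form a finite $\Pi^0_1(\alpha)$ class containing $X$. Every member of such a class is isolated, and hence computable from $\alpha$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{jump}]
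Put $\alpha=\CS_h^X$. By Theorem~\ref{theta} and Lemma~\ref{profile}, $X\oplus\alpha\eqT X'$. In particular, $\alpha$ is irrational.

Given $\rest{\alpha}{n}$, the oracle $X$ finds $t$ with $\theta_t>0.(\rest{\alpha}{n})$. Then $\alpha-\theta_t<2^{-n}$, so the first string of length $n$ outside $\{s_1,\dotsc,s_t\}$ has complexity at least $h(n)$. As in \cite{T10}, it follows that
\[
  H^X(\rest{\alpha}{n})\ge h(n)-O(1).
\]
This proves (ii), because an oracle computable from a real which is random relative to it is $K$-trivial \cite{HNS07}.

For (i), note that $n-h(n)$ starts at $0$ and has increments $0$ or $1$. Let $n_e$ be the least $n$ with $n-h(n)=e$. If $n_e<m$, then $e\le m-h(m)$. So for every $m$,
\begin{align*}
  \sum_e2^{-h(n_e)}\min\{1,2^{n_e-m}\}
  &\le\sum_{n\ge m}2^{-h(n)}+2^{-m}\sum_{e\le m-h(m)}2^e\\
  &\le(2b+2)\,2^{-h(m)}.
\end{align*}
Sum this over $m=\abs{s_t}$ for all $t$. With $a_n$ as in \eqref{changes}, the first inequality of \eqref{changes}, together with \eqref{slope} and \eqref{kraft}, gives
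\[
  \sum_e(1+a_{n_e})\,2^{-h(n_e)}<\infty.
\]
As $t$ varies, $\rest{\theta_t}{n_e}$ takes $1+a_{n_e}$ values. These are uniformly $X$-r.e., and $\rest{\alpha}{n_e}$ is among them because $\alpha$ is irrational. The Kraft--Chaitin theorem yields $H^X(\rest{\alpha}{n_e})\le h(n_e)+O(1)$. By Lemma~\ref{recover}, $X\leT\alpha$, and therefore $\alpha\eqT X\oplus\alpha\eqT X'$.\qed
\end{proof}

\end{document}
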